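# Cross-Validation for Incremental Learning in Optimal Time and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The TreeCV algorithm of Joulani, György and Szepesvári computes the $k$-fold cross-validation (CV) estimate of an incremental learner in the time of $O(\log k)$ training passes, storing $O(\log k)$ models. We show that both logarithms can be removed under a standard stability condition. For any fixed $\varepsilon>0$, a constant number of passes and two stored models reproduce the CV estimate on $n$ data points without bias and with root-mean-square error $\varepsilon/\sqrt n$. This holds for every $k$, including leave-one-out. More generally, we determine the black-box cost of CV up to a universal constant factor, for every number of folds, memory bound, accuracy and degree of stability. The lower bound also shows that TreeCV is optimal for exact computation, and that its running time cannot then be achieved with $o(\log k)$ models.

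## 1 Introduction

In $k$-fold cross-validation, a dataset of $n$ points is divided into $k$ chunks, and each chunk is scored by a model trained on the others. Training these models separately takes about $k$ passes over the data. An incremental learner can add data to an existing model, so much of this work can be shared. The TreeCV algorithm of Joulani et al. [2015] shares it along a binary tree. Their main result (their Theorem 3) bounds the running time by

$$(1+c)\,n\,t_u^*\log_2(2k)+k\,t_\ell+O(k), \tag{1}$$

where $t_u^*$ is the time of a one-point update, $c$ is the relative cost of saving a model, and $t_\ell$ is the time needed to score a chunk. TreeCV stores $O(\log k)$ models. Its overhead for leave-one-out CV (LOOCV) therefore still grows with the dataset, in both time and memory.

In this paper we determine when this overhead is necessary. Our method, ThinCV (Section 3), discards random branches of the tree and corrects for them using models higher up in the tree. The correction adds no bias, whatever the learner. Its variance depends on a sequence $\delta_0\ge\delta_1\ge\cdots$, where $\delta_j$ measures how much the fold scores change when a fraction $2^{-j}$ of the data is withheld (Section 3.1).

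In Section 4 we replace the factor $\log_2(2k)$ in (1) by $12\Lambda^*$, where $\Lambda^*$ is the value of an explicit convex program. We also prove that every black-box method needs $\Lambda^*/23$ passes. Table 1 lists some values of $\Lambda^*$.

| Accuracy | Stability | Stored models | Passes necessary and sufficient |
|---|---|---|---|
| exact | none | any $s$ | $\Theta(\min\{s,\log k\}\,k^{1/s})$ |
| $\varepsilon\le 1/2$ | fixed $\alpha>0$ | unrestricted | $\Theta(\log\min\{k,1/\varepsilon\})$ |
| fixed $\varepsilon$ | $\alpha>1/(2s)$ | fixed $s$ | $\Theta(1)$ |
| fixed $\varepsilon$ | $\alpha=1/(2s)$ | fixed $s$ | $\Theta((\log k)^{2-1/s})$ |
| fixed $\varepsilon$ | $\alpha<1/(2s)$ | fixed $s$ | $\Theta(k^{1/s-2\alpha})$ |

*Table 1: Cost of computing the CV estimate of an order-invariant learner to root-mean-square error $\varepsilon\delta_0/\sqrt k$, when $\delta_j=\delta_02^{-\alpha j}$. For LOOCV with bounded loss, hypothesis stability of order $1/n$ gives $\alpha=1/2$.*

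Unlike TreeCV, the linear-time result permits a small random error and uses stability under removal of data. The lower bound shows that neither can be dispensed with. Our results are theoretical, and we report no experiments.

### 1.1 Related Work

Most fast CV methods use the internal structure of the learner. Examples are closed forms for regularized least squares [Golub et al., 1979], derivative-based approximations [Giordano et al., 2019; Luo et al., 2023], and sketches of the learner's arithmetic circuit [Gunn, 2026]. Izbicki [2013] obtains linear time when trained models can be merged. Progressive validation [Blum et al., 1999] needs only one pass, but it averages over all training-set sizes and so estimates a different quantity. Schuler and Hines [2026] share complete fits between the loops of nested CV.

Closest to our work is TreeCV, whose recursion we build on. To our knowledge, (1) is still the best published bound for general incremental learners, and no matching lower bound has been given.

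Our statistical tools are classical. Correcting a subsample by a cheap surrogate is the difference estimator of survey sampling [Cochran, 1977], which Magnusson et al. [2020] applied to Bayesian LOOCV with model-specific surrogates. Hierarchies of such corrections underlie multilevel and multifidelity Monte Carlo [Giles, 2008; Rhee and Glynn, 2015; Peherstorfer et al., 2016], and our variance bound has the form familiar from that literature. Our stability measure is related to the loss stability of Kumar et al. [2013].

On the computational side, trading stored states for recomputation is the idea of checkpointing [Griewank, 1992]. The tree decomposition in our lower bound is the one behind the register, or Strahler, number [Ershov, 1958; Flajolet et al., 1979]. What is new here is a schedule that trains a whole hierarchy of surrogates within a given memory, and an inequality showing that no schedule does better.

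## 2 Problem Definition

The dataset $Z$ consists of $n=bk$ points, divided into $k\ge2$ fixed chunks $Z_1,\dots,Z_k$ of size $b$. Let $d=\lceil\log_2k\rceil$. A model $f$ incurs a real loss $\ell(f,z)$ on a point $z$. We write $R(f,i)$ for its average loss on $Z_i$, and $R(f,A)$ for the average of $R(f,i)$ over $i\in A$. The empty model $\emptyset$ is assigned loss $0$.

An incremental learner $\mathcal L$ maps a model and a set of points to an updated model. With $f_i=\mathcal L(\emptyset,Z\setminus Z_i)$ and $R_i=R(f_i,i)$, the quantity to be computed is

$$R_{\rm CV}=\frac1k\sum_{i=1}^kR_i .$$

An *instance* consists of a learner, a loss and a dataset. The data may be fixed or random, and the learner may depend on a random seed. Expectations include all of this randomness.

Following Joulani et al. [2015], we call $\mathcal L$ *$g$-incrementally stable* if $|R(f,i)-R_i|\le g$ whenever $f$ is obtained by feeding $Z\setminus Z_i$ in instalments. It is *$g$-incrementally stable in expectation* if $|\mathbb E[R(f,i)-R_i]|\le g$ whenever the instalments are chosen independently of the instance. Under these conditions, respectively, $g$ bounds the error and the bias of TreeCV. The learner is *order-invariant* if its model depends only on the multiset of points it was fed. In that case $g=0$.

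A *black-box procedure with $s$ registers* stores at most $s$ models at a time. It can:

- reset a register to $\emptyset$;
- copy one register to another;
- update a register with chosen data points;
- query the loss of a register on any data point.

It refers to points by their indices and sees the instance only through loss queries. It may be adaptive and randomized, and its other memory is unrestricted. Feeding $l$ points counts as $l$ *updates*, and $n$ updates make one *pass*.

As in the analysis of TreeCV, feeding $l$ points takes time at most $l\,t_u^*$, and saving a model beforehand takes at most $c$ times as long. Scoring any model on a chunk takes time at most $t_\ell$.

## 3 Thinned Recursive Cross-Validation

Every level of TreeCV costs one pass. For a stable learner, however, the deep levels barely change the scores, so it should suffice to follow only a fraction $p_j$ of the chunks down to depth $j$.

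A *profile* is a sequence $1=p_0\ge p_1\ge\dots\ge p_d>0$. Its cost with $s$ registers will turn out to be

$$\Lambda_s(p)=\big\|(2^{j/s}p_j)_{j=0}^d\big\|_{s'},\qquad s'=\frac{s}{s-1},$$

where $s'=\infty$ for $s=1$. Note that $\Lambda_s(p)\ge 1$.

We first round the profile. Let $q_0=1$. If $q_{j-1}/2\ge p_j$, then step $j$ *thins* and $q_j=q_{j-1}/2$. Otherwise step $j$ *splits* and $q_j=q_{j-1}$. By induction,

$$q_j\ge p_j\ \text{ for all } j,\qquad q_j<2p_j\ \text{ if step $j$ splits.} \tag{2}$$

Depth $j$ is called *active* if $j=d$ or step $j+1$ thins.

> **Algorithm 1: ThinCV$(p,s)$**
>
> 1. Start with the root $H=\{1,\dots,k\}$, of weight $w(H)=1$.
> 2. For $j=1,\dots,d$, cut each node $H$ of depth $j-1$, independently and uniformly at random, into parts $H'$ and $H''$ of sizes $\lceil|H|/2\rceil$ and $\lfloor|H|/2\rfloor$.
>    - If step $j$ splits, both parts become children and share $w(H)$ in proportion to their sizes.
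>    - If step $j$ thins, $H'$ is the only child and inherits $w(H)$. We call $H$ *thinned*.
> 3. For every nonempty node $H$ at an active depth, use Algorithm 2 to train a model $f_H$ on all chunks outside $H$ and score it on the chunks in $H$.
> 4. Return
> $$\tilde R=\sum_{H\text{ at depth }d}w(H)R(f_H,H)+\sum_{H\text{ thinned}}w(H)\big(R(f_H,H)-R(f_H,H')\big).$$

The shape of the tree, the sizes of the nodes and their weights are deterministic. Depth $j$ has $2^jq_j$ disjoint nodes, each of size $\lfloor k/2^j\rfloor$ or $\lceil k/2^j\rceil$. Nodes at depth $d$ are singletons or empty; the empty ones have weight zero and are ignored in all sums.

Thinning at most doubles $w(H)/|H|$, and splitting preserves it. Also $\lceil k/2^j\rceil\le2^{d-j}<2k2^{-j}$. Hence the nodes at depth $j$ satisfy

$$\sum_Hw(H)=1,\qquad w(H)\le\frac{|H|}{kq_j},\qquad\sum_H|H|\le2kq_j. \tag{3}$$

Training depth-first along this tree could require many registers. Instead, we keep one base model, which absorbs each chunk once that chunk no longer has to be held out.

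> **Algorithm 2: Training with $s$ registers**
>
> Let $\lambda$ be the smaller of $2^dq_d$ and the least power of two that is at least $2\Lambda_s(p)$. Let $j_0$ be the first depth with $\lambda$ nodes. For each node $G$ at depth $j_0$, from left to right, reset the base register to $\emptyset$. Then, for each active depth $j$ in increasing order:
>
> 1. Let $\mathcal H$ be the family of depth-$j$ nodes that are $G$, ancestors of $G$, or descendants of $G$. Write $|\mathcal H|=2^t$.
> 2. Feed the base model all chunks outside $\bigcup\mathcal H$ that it has not yet seen.
> 3. If $t=0$, the base model is the required $f_H$.
> 4. If $t>0$, write $t=t_1+\dots+t_{s-1}$ with nonnegative integers differing by at most one, and drop the zero terms. Recurse from the base model and the family $\mathcal H$. At level $a$, divide the current family into $2^{t_a}$ groups with equally many nodes. For each group in turn, copy the current model into spare register $a$, feed it the chunks of the other groups, and recurse on that group. A group consisting of one node $H$ yields $f_H$.
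>
> Whenever several chunks are fed, they are fed one at a time in a fresh uniformly random order. A node reached for several $G$ is scored only the first time. A copy is omitted if no update would follow it.

We show in Section 4.1 that $t>0$ cannot occur when $s=1$.

### 3.1 Accuracy of ThinCV

The correction at a thinned node works well if $f_H$ predicts the *differences* between the scores $R_i$, $i\in H$. A shift common to all the scores, such as the extra risk due to a smaller training set, cancels. This suggests the following definition.

**Definition 1 (Hold-out stability).** Let $(i_1,\dots,i_k)$ be a uniformly random ordering of the chunks, independent of the instance. For $2\le h\le k$, let $f$ be obtained by feeding the chunks $i_{h+1},\dots,i_k$ in turn, and put

$$e_a=R_{i_a}-R(f,i_a),\qquad D(h)=\tfrac12\,\mathbb E(e_1-e_2)^2 .$$

Set $D(1)=0$. Given $\delta_0\ge\dots\ge\delta_{d-1}\ge\delta_d=0$, the instance is *$\delta$-stable* if $D(h)\le\delta_j^2$ for all $j<d$ and $h\in\{\lfloor k/2^j\rfloor,\lceil k/2^j\rceil\}$.

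Here $D(k)$ is the expected sample variance of the fold scores, so $\delta_0/\sqrt k$ plays the role of the customary standard error of $R_{\rm CV}$. Every instance with square-integrable scores is $\delta$-stable for some $\delta$. Define

$$a_j=\big(\delta_{j-1}^2-\delta_j^2\big)^{1/2},\qquad V_\delta(p)=\sum_{j=1}^da_j^2\Big(\frac1{p_j}-1\Big).$$

**Theorem 1.** *For every profile $p$ and every $s\ge1$:*

*(a) If $\mathcal L$ is $g$-incrementally stable in expectation, then $|\mathbb E\tilde R-\mathbb ER_{\rm CV}|\le g$. If $\mathcal L$ is order-invariant, the conditional expectation of $\tilde R$ given the instance is $R_{\rm CV}$.*

*(b) If $\mathcal L$ is $g$-incrementally stable and the instance is $\delta$-stable, then*

$$\sqrt{\mathbb E(\tilde R-R_{\rm CV})^2}\le g+\sqrt{V_\delta(p)/k}.$$

*Proof.* For a thinned node $H$, let $e_H(i)=R_i-R(f_H,i)$, and let $e_H(A)$ be its average over $i\in A$. Put

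$$X_H=w(H)\big(e_H(H')-e_H(H)\big).$$

Let $S_j$ be the sum of $w(H)|H|^{-1}\sum_{i\in H}R_i$ over the nodes at depth $j$. Then $S_0=R_{\rm CV}$, and $S_j=S_{j-1}$ when step $j$ splits. Telescoping over the thinning steps gives

$$\tilde R-R_{\rm CV}=\sum_{H=\{i\}\text{ at depth }d}w(H)\big(R(f_H,i)-R_i\big)+\sum_{H\text{ thinned}}X_H. \tag{4}$$

The first sum is a convex combination, and the feeding orders are independent of the instance. Under the two notions of incremental stability, this sum or its expectation, respectively, is at most $g$ in absolute value. It vanishes for order-invariant learners.

For the second sum, regard the shuffles of Algorithm 2 as permutations drawn in advance and applied to sorted lists of indices. Let $\mathcal F_j$ be generated by the instance, these permutations, and the cuts of steps $1,\dots,j$. The nodes at an active depth $j$ and their models are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the cuts of step $j+1$ are independent and uniform. Thus the $X_H$ at depth $j$ are conditionally independent with mean zero, and they are $\mathcal F_{j+1}$-measurable. This proves (a), and shows that in (b) all the $X_H$ are orthogonal.

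Let $H$ be thinned, at depth $j$ and of size $h$. If $h=1$, then $X_H=0$. Otherwise let $S_H^2$ be the average of $\frac12(e_H(i)-e_H(i'))^2$ over distinct $i,i'\in H$. The variance formula for sampling without replacement and (3) give

$$\mathbb E[X_H^2\mid\mathcal F_j]=w(H)^2\Big(\frac1{\lceil h/2\rceil}-\frac1h\Big)S_H^2\le\frac{w(H)^2}{h}S_H^2\le\frac{w(H)}{kq_j}S_H^2 .$$

The law of the cuts and feeding orders is invariant under relabelling the chunks. So the sequence fed to $f_H$ is uniform among sequences of $k-h$ distinct chunks, and $\mathbb ES_H^2=D(h)\le\delta_j^2$.

Finally, $1/q_{j+1}-1/q_j$ equals $1/q_j$ if step $j+1$ thins, and $0$ otherwise. Summation by parts and (2) yield

$$k\,\mathbb E\Big(\sum_HX_H\Big)^2\le\sum_{j=0}^{d-1}\delta_j^2\Big(\frac1{q_{j+1}}-\frac1{q_j}\Big)=V_\delta(q)\le V_\delta(p).$$

Applying the triangle inequality in (4) proves (b). ∎

Thus ThinCV keeps the bias guarantee of TreeCV with no further assumption, and a badly chosen profile affects only the variance. For $p\equiv1$ nothing is thinned, and (4) gives $|\tilde R-R_{\rm CV}|\le g$ with certainty for $g$-incrementally stable learners.

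Standard conditions make $\delta_j$ decay geometrically. Below, $L(f)=\mathbb E_z\ell(f,z)$ is the risk on a fresh point $z$.

**Theorem 2.** *Let the data be i.i.d., the losses lie in $[0,1]$, and $k\ge3$.*

*(a) Let $\mathcal L$ be order-invariant, let $f^{(m)}$ be trained on the first $m$ points, and put $\rho_m=\mathbb E_z|\ell(f^{(m+1)},z)-\ell(f^{(m)},z)|$. Suppose that $(\mathbb E\rho_m^2)^{1/2}\le C/m$ for all $m\ge1$; if $b=1$, it suffices that $\mathbb E\rho_m\le C/m$. Then the instance is $\delta$-stable with $\delta_j^2=C'2^{-j}/b$ for $j<d$, where $C'$ depends only on $C$.*

*(b) Let $b=1$, $\alpha>0$, and let $f^*$ minimize the risk. Suppose that $\mathbb E[L(f)-L(f^*)]\le Cm^{-2\alpha}$ whenever $f$ is trained on $m$ points, in batch or in instalments chosen independently of the instance. Suppose also that every model satisfies the Bernstein condition*

$$\mathbb E_z(\ell(f,z)-\ell(f^*,z))^2\le B\,(L(f)-L(f^*)).$$

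*Then the instance is $\delta$-stable with $\delta_j=C'2^{-\alpha j}$ for $j<d$, where $C'$ depends only on $B$, $C$ and $\alpha$.*

*Proof.* We need only consider $h=k$ and $2\le h\le\lceil k/2\rceil$. In the latter case, the model $f$ of Definition 1 is trained on at least $n/3$ points.

(a) Condition on everything except the points of $Z_{i_a}$. Then $e_a-(L(f_{i_a})-L(f))$ is an average of $b$ independent centred terms. Its unconditional second moment is therefore at most $\Delta/b$, where

$$\Delta=\mathbb E|\ell(f_{i_a},z)-\ell(f,z)|.$$

Adding the missing points one at a time gives $\Delta\le hb\cdot3C/n=3Ch/k$ for $h\le\lceil k/2\rceil$. For $h=k$ we use $\Delta\le1$. Since $L(f)$ cancels in $e_1-e_2$,

$$D(h)\le\tfrac32\Big(2\Delta/b+\mathbb E\big(L(f_{i_1})-L(f_{i_2})\big)^2\Big).$$

Given everything except the points of $Z_{i_1}\cup Z_{i_2}$, the two risks are i.i.d. The Efron–Stein inequality [Boucheron et al., 2013, Section 3.1] states that a function $Y$ of independent variables has $\operatorname{Var}Y\le\sum_l\mathbb E(Y-Y_l)^2$ whenever $Y_l$ does not depend on the $l$th variable. Deleting each of the $b$ remaining training points in turn gives

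$$\mathbb E\big(L(f_{i_1})-L(f_{i_2})\big)^2\le2b\,\mathbb E\rho_{n-b-1}^2 .$$

As $n-b-1\ge n/3$, this is at most $18C^2/(bk^2)$. Under the weaker hypothesis for $b=1$ it is at most $6C/k$, because $\rho_m\le1$. In all cases $D(h)=O(h/(bk))$, and the claim follows since $h\le2k2^{-j}$ at depth $j$.

(b) We have $D(k)\le1/2$. For the other values of $h$, comparing both models in $e_1$ with $f^*$ gives $D(h)\le2\,\mathbb Ee_1^2\le8BC(3/n)^{2\alpha}$. Now use $2^j<n$ for $j<d$. ∎

The condition in (a) follows from uniform stability of order $1/m$ [Bousquet and Elisseeff, 2002]. Its version for $b=1$ is hypothesis stability, which also covers nearest-neighbour rules [Devroye and Wagner, 1979]. Part (b) adds a Bernstein condition to the excess-risk hypothesis of Joulani et al. [2015, Theorem 2].

## 4 Complexity Analysis

We first bound the memory and time used by ThinCV. We then prove a matching lower bound and evaluate the resulting rate.

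### 4.1 Memory Requirements

Algorithm 2 uses the base register and at most $s-1$ spare ones. Apart from these models, it needs $O(k)$ indices and scalars.

It remains to check the case $s=1$. The number $2^dq_d$ of nodes at depth $d$ equals $2^jq_j$ for the last splitting step $j$, or $1$ if there is none. By (2), it is at most $2\Lambda_1(p)$. Hence $\lambda=2^dq_d$, and $t=0$ throughout.

### 4.2 Running Time

For orientation, suppose that $\delta_j^2=\delta_0^22^{-j}$, as in Theorem 2(a), and take $p_j=2^{-3j/4}$. Then

$$V_\delta(p)\le2\delta_0^2\sum_{j\ge1}2^{-j/4},\qquad \Lambda_2(p)^2\le\sum_{j\ge0}2^{-j/2}.$$

Both series converge. By the next theorem, two registers and a constant number of passes therefore achieve error $O(\delta_0/\sqrt k)$.

**Theorem 3.** *For every profile $p$ and every $s\ge1$, ThinCV stores at most $s$ models and makes at most $12n\Lambda_s(p)$ updates. Its running time is at most*

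$$12(1+c)\,n\,t_u^*\,\Lambda_s(p)+4k\,t_\ell+O(k\Lambda_s(p)).$$

*Proof.* Write $\Lambda=\Lambda_s(p)$. We count the chunks that are fed. The base register receives at most $\lambda k\le4\Lambda k$ chunks in total. If $\lambda=2^dq_d$, nothing else is fed. Otherwise $\lambda\ge2\Lambda$ and $r:=s-1\ge1$.

In the recursion on a family of $2^t$ nodes, each chunk of the family is fed $2^{t_a}-1$ times at level $a$. Building up $t_1,\dots,t_r$ one unit at a time in round-robin order shows that

$$\sum_{a=1}^r(2^{t_a}-1)=\sum_{l=1}^t2^{\lceil l/r\rceil-1}\le\sum_{l=1}^t2^{l/r}.$$

Let $j_1<j_2<\cdots$ be the splitting steps after depth $j_0$. At depth $j$, the exponent $t$ is the number of $l$ with $j_l\le j$. For $j\ge j_0$, the families belonging to different $G$ are disjoint, and by (3) they contain at most $2kq_j$ chunks altogether. Moreover, $q_j$ halves from one active depth to the next. Thus the number of chunks fed in all the recursions is at most

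$$\sum_{j\text{ active}}2kq_j\sum_{l:\,j_l\le j}2^{l/r}\le4k\sum_lq_{j_l}2^{l/r}.$$

By (2), $q_{j_l}<2p_{j_l}$. Counting the nodes at depth $j_l$ then gives $2^l=2^{j_l}q_{j_l}/\lambda\le2^{j_l}p_{j_l}/\Lambda$. The last sum is therefore at most

$$8k\Lambda^{-1/r}\sum_{j=0}^d2^{j/r}p_j^{1+1/r}=8k\Lambda^{-1/r}\Lambda^{1+1/r}=8k\Lambda .$$

In total at most $12k\Lambda$ chunks, or $12n\Lambda$ points, are fed.

Every copy is followed by an update, which gives the factor $1+c$. The number of chunks scored is at most $\sum_{j\text{ active}}2kq_j\le4k$. All cuts can be generated by one shuffle of the indices, with the nodes represented as intervals. The bookkeeping is then linear in $k$ plus our bound on the number of chunks fed. ∎

To reach error $g+\varepsilon/\sqrt k$, we choose the profile by solving the convex program

$$\Lambda^*=\Lambda^*(k,s,\delta,\varepsilon)=\inf\big\{\Lambda_s(p):\ p\text{ a profile},\ V_\delta(p)\le\varepsilon^2\big\}. \tag{5}$$

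### 4.3 A Matching Lower Bound

No other estimator or training schedule improves on (5) by more than a constant factor.

**Theorem 4.** *Fix $k\ge2$, $b\ge1$, $s\ge1$, $\delta$ and $\varepsilon\ge0$. Consider the $\delta$-stable instances with i.i.d. data and a deterministic order-invariant learner. Suppose that a black-box procedure with $s$ registers estimates $R_{\rm CV}$ with mean squared error at most $\varepsilon^2/k$ on all of them. Then the supremum over these instances of its expected number of updates is at least $n\Lambda^*/23$.*

The proof has a combinatorial part and a statistical part. Put $n_j=b\lceil k/2^j\rceil$, so that $n_0=n$ and $n_d=b$. For $1\le j\le d$,

$$n_j\le\tfrac23n_{j-1},\qquad n_j\le2n2^{-j}. \tag{6}$$

A model *lacks* a data point if it has not been fed that point. For a given run of a procedure, let $J(z)$ be the largest $j\le d$ such that some model of the run lacks $z$ and lacks at most $n_j$ points in total. Let $M_j$ be the number of points with $J(z)\ge j$. The empty model shows that $M_0=n$.

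**Lemma 5.** *Every run with $s$ registers and $U$ updates satisfies*

$$\big\|(2^{j/s}M_j)_{j=1}^d\big\|_{s'}\le21\,U .$$

*Proof.* Record the run as a forest. Each initial empty register and each reset creates a root. Each one-point update creates a child of the node held in the updated register, so a batch update creates a path. Copies create no nodes. The forest has $U$ edges.

Let $m(v)$ be the number of points that node $v$ lacks. It equals $n$ at a root and decreases by $0$ or $1$ along an edge. *Mark* each point $z$ with $J(z)\ge1$ at one node $v_z$ that attains $J(z)$. A point lacking at a node is also lacking at all its ancestors, so

$$\text{at most $m(v)$ points are marked at or below $v$.} \tag{7}$$

*Step 1: a bound that ignores memory.* Share the unit cost of each edge $(u,v)$ equally among the points marked at or below $v$, if there are any. By (7), each of them pays at least $1/m(v)\ge\ln(m(u)/m(v))$. Summing along its path, $z$ pays at least $\ln(n/m(v_z))$, which is at least $J(z)\ln(3/2)$ by (6). Hence

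$$\sum_zJ(z)\le\tfrac52U. \tag{8}$$

*Step 2: the shape of the forest.* Say that a single node has *order* $0$. For $t\ge1$, say that a rooted tree has order $t$ if it is the edge-disjoint union of a path from its root, the *spine*, and *pieces* of order $t-1$ rooted on the spine. A single node has every order, so spine nodes may be counted as pieces.

We claim that every tree of the forest has order $s$. More generally, let $T$ consist of a node and all its descendants. Suppose that, just after each creation of a node of $T$, at most $t$ registers hold nodes of $T$. This forces $t\ge1$, and we show by induction on $t$ that $T$ has order $t$.

Take as spine the path to the node of $T$ created last. From the creation of the root of $T$ until that moment, some register always holds a spine node, since otherwise the last node could never be created. So any subtree rooted at an off-spine child of a spine node satisfies the hypothesis with $t-1$. If such a subtree exists, then $t-1\ge1$ and it has order $t-1$. Attaching the edge to its parent merely extends its spine. This proves the claim.

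*Step 3: the reward a tree can collect.* Let $\psi:(0,n]\to[0,\infty)$ be bounded and nonincreasing, and give each marked point the reward $\psi_z=\psi(m(v_z))$. For $\tau\in\mathbb R$, let $F_0(\tau)$ be the Lebesgue measure of $\{y:\psi(y)>\tau\}$. For $t\ge1$, put

$$F_t(\tau)=\int_{\tau-1}^\infty F_{t-1}(\sigma)\,d\sigma=\frac1{t!}\int_0^n(\psi(y)-\tau+t)_+^t\,dy .$$

All these functions are nonincreasing. Let $T$ be a subtree of order $t$ with root $u$ and $|T|$ edges, and let $P$ be a set of points marked in $T$. We prove by induction on $t$ that, for every $\tau$,

$$\sum_{z\in P}(\psi_z-\tau)>|T|\quad\Longrightarrow\quad m(u)\le F_t(\tau). \tag{9}$$

For $t=0$, the hypothesis gives $\psi(m(u))>\tau$. Then $\psi>\tau$ on $(0,m(u)]$, as required.

For $t\ge1$, assign each point of $P$ to one piece containing its mark. Let $T_l$ be the pieces that receive nonempty sets $P_l$, let $u_l$ be their roots, and put

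$$\tau_l=\frac{\sum_{z\in P_l}\psi_z-|T_l|}{|P_l|}.$$

By induction, $m(u_l)\le F_{t-1}(\sigma)$ whenever $\tau_l>\sigma$. The roots $u_l$ all lie on the spine. Applying (7) to the highest one with $\tau_l>\sigma$ gives

$$\sum_{l:\,\tau_l>\sigma}|P_l|\le F_{t-1}(\sigma)\qquad\text{for every }\sigma .$$

By the hypothesis of (9), the length of the spine is less than

$$\sum_l|P_l|(\tau_l-\tau)_+=\int_\tau^\infty\sum_{l:\,\tau_l>\sigma}|P_l|\,d\sigma\le\int_\tau^\infty F_{t-1}(\sigma)\,d\sigma .$$

In particular some $\tau_l$ exceeds $\tau$, and for that piece $m(u_l)\le F_{t-1}(\tau)$. Since $m(u)-m(u_l)$ is at most the length of the spine,

$$m(u)\le F_{t-1}(\tau)+\int_\tau^\infty F_{t-1}(\sigma)\,d\sigma\le F_t(\tau).$$

This proves (9).

Now apply (9) to each tree of the forest, with $t=\tau=s$ and with $P$ the set of its marked points satisfying $\psi_z>s$. The roots have $m(u)=n$, so

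$$\frac1{s!}\int_0^n\psi(y)^s\,dy<n\quad\Longrightarrow\quad\sum_z(\psi_z-s)_+\le U. \tag{10}$$

*Step 4: choice of the reward.* Let $N$ be the norm in the lemma. By duality there is a vector $\theta\ge0$ with $\|\theta\|_s=1$ and $\sum_{j=1}^d\theta_j2^{j/s}M_j=N$. Take

$$\psi(y)=\frac16\sum_{j=1}^d\theta_j2^{j/s}\,\mathbb I\{y\le n_j\}.$$

Then $\psi_z=\frac16\sum_{j\le J(z)}\theta_j2^{j/s}$, and so $\sum_z\psi_z=N/6$. By (6), Young's convolution inequality, and $1-2^{-1/s}\ge1/(2s)$,

$$\int_0^n\psi^s\le\frac{2n}{6^s}\sum_{j=1}^d\Big(\sum_{i\le j}\theta_i2^{-(j-i)/s}\Big)^s\le\frac{2n}{6^s(1-2^{-1/s})^s}\le2n\Big(\frac s3\Big)^s .$$

Since $s!\ge e(s/e)^s$, the hypothesis of (10) holds.

Also $\min\{\psi_z,s\}\le J(z)$. This is clear if $J(z)\ge s$, and otherwise $\psi_z\le J(z)/3$. Combining (8) and (10),

$$\frac N6=\sum_z(\psi_z-s)_++\sum_z\min\{\psi_z,s\}\le U+\tfrac52U .$$

Hence $N\le21U$. ∎

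*Proof of Theorem 4.* We construct instances in which the $j$th component of a point's loss is visible only to models that lack that point and lack at most $n_j$ points in total.

*The instances.* Fix $\mu\in\mathbb R^d$. A data point $z$ has independent coordinates $\xi_j(z)\sim\mathcal N(\mu_j,ba_j^2)$, $j=1,\dots,d$. It also has an independent uniform tag in $[0,1]$, which makes the points almost surely distinct. The learner stores the set $S$ of points it has been fed. Its model predicts $0$ on $S$, and on any other point $z$ it predicts

$$\sum_{j\ge1:\ n-|S|\le n_j}\xi_j(z).$$

The loss equals the prediction. This learner is deterministic and order-invariant, and

$$R_{\rm CV}=\frac1n\sum_{z\in Z}\sum_{j=1}^d\xi_j(z).$$

In Definition 1, $e_1$ and $e_2$ are independent chunk averages of $\sum_{i:\,n_i<bh}\xi_i(z)$. For $h\le\lceil k/2^j\rceil$ this gives $D(h)\le\sum_{i>j}a_i^2=\delta_j^2$. So the instance is $\delta$-stable for every $\mu$.

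Whenever the procedure creates a model lacking at most $n_j$ points, reveal $\xi_j(z)$ for every point $z$ that this model lacks. Exactly $M_j$ values of coordinate $j$ are revealed during the run. The answer to every loss query is a function of values already revealed.

*The last level must be reached.* For every $\mu$, we have $M_d\ge1$ almost surely. To see this, add a constant $\kappa$ to $\mu_d$ and to every $\xi_d(z)$. On the event $\{M_d=0\}$ the run and its output are unchanged, while $R_{\rm CV}$ increases by $\kappa$. If this event had positive probability, the mean squared error would be unbounded as $\kappa\to\infty$.

Consequently $U\ge n-b\ge n/2$. Together with $M_0=n$, Lemma 5 gives

$$\big\|(2^{j/s}M_j)_{j=0}^d\big\|_{s'}\le23\,U\qquad\text{almost surely}. \tag{11}$$

*The Bayes risk.* Let $\eta>0$, and draw the $\mu_j\sim\mathcal N(0,ba_j^2/\eta)$ independently. Which value is revealed next, and whether the procedure stops, depend only on its own randomness and on the values already revealed. The posterior at the end of the run is therefore the ordinary Gaussian posterior given the revealed values.

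Under this posterior, different coordinates $j$ are independent, and $\mu_j$ has variance $ba_j^2/(M_j+\eta)$. Each of the $n-M_j$ hidden values of coordinate $j$ equals $\mu_j$ plus independent noise of variance $ba_j^2$. The posterior variance of $R_{\rm CV}$ is thus

$$\sum_{j=1}^d\frac{ba_j^2}{n^2}\Big(n-M_j+\frac{(n-M_j)^2}{M_j+\eta}\Big)\ \ge\ \frac1k\sum_{j=1}^da_j^2\Big(\frac{n+\eta}{M_j+\eta}-1\Big).$$

Its expectation is at most the procedure's mean squared error, and hence at most $\varepsilon^2/k$.

Define $p_j=(\mathbb EM_j+\eta)/(n+\eta)$. This is a profile, and Jensen's inequality gives $V_\delta(p)\le\varepsilon^2$. By (11) and the monotonicity and convexity of the norm,

$$n\Lambda^*\le n\Lambda_s(p)\le23\,\mathbb EU+\eta\,\Lambda_s(1,\dots,1).$$

Here $\mathbb EU$ is at most the supremum in the theorem. Letting $\eta\to0$ completes the proof. ∎

### 4.4 Explicit Rates

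By Theorems 1, 3 and 4, the optimal number of updates for order-invariant $\delta$-stable instances lies between $n\Lambda^*/23$ and $12n\Lambda^*$. We now evaluate $\Lambda^*$. Rescaling the loss, we may take $\delta_0=1$. The formulas for $\delta_j$ below refer to $j<d$.

**Corollary 6.**

*(a) If $\varepsilon=0$ and $\delta_{d-1}>0$, then $\Lambda^*=\Theta(\min\{s,\log k\}\,k^{1/s})$.*

*(b) Let $\delta_j=2^{-\alpha j}$ with $\alpha>1/(2s)$, let $0<\varepsilon\le1/2$, and put $K=\min\{k,\varepsilon^{-1/\alpha}\}$. Then*

$$\Lambda^*=\Theta\big(\min\{s,\log 2K\}\,K^{1/s}\big),$$

*with constants depending only on $\alpha$.*

*(c) Let $\delta_j=2^{-\alpha j}$, with $\alpha\ge0$, $s$ and $\varepsilon>0$ fixed. Then $\Lambda^*=\Theta((\log k)^{2-1/s})$ if $\alpha=1/(2s)$, and $\Lambda^*=\Theta(k^{1/s-2\alpha})$ if $\alpha<1/(2s)$.*

*(d) Let $\delta_j=(1+j)^{-\beta}$ and $s=d$, with $\beta>0$ and $\varepsilon>0$ fixed. Then $\Lambda^*$ is bounded in $k$ if and only if $\beta>1/2$.*

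*Proof.* We use two facts. First, summing a geometric series and using $1\le s^{1/s}\le2$ gives, with universal constants,

$$\big\|(2^{j/s})_{j=0}^J\big\|_{s'}=\Theta\big(\min\{s,J+1\}\,2^{J/s}\big). \tag{12}$$

Second, profiles are nonincreasing, so $V_\delta(p)\ge\delta_{j-1}^2(1/p_j-1)$. Every feasible $p$ in (5) therefore satisfies

$$p_j\ge\frac{\delta_{j-1}^2}{\delta_{j-1}^2+\varepsilon^2},\qquad 1\le j\le d. \tag{13}$$

Below, $A$ denotes a sufficiently large integer constant.

(a) By (13), only $p\equiv1$ is feasible. Apply (12) with $J=d$.

(b) By (13), $p_j\ge1/2$ for $j\le\log_2K$, so (12) gives the lower bound.

For the upper bound, let $s_0\le s$ be the least integer exceeding $1/(2\alpha)$, and fix $\gamma\in(1/s_0,2\alpha)$. Put $J=\lceil\log_2K\rceil+A$ and $p_j=\min\{1,2^{-\gamma(j-J)}\}$. If $K=k$, then $V_\delta(p)=0$. Otherwise

$$V_\delta(p)\le\sum_{j>J}2^{-2\alpha(j-1)}2^{\gamma(j-J)}=O(2^{-2\alpha J}),$$

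which is at most $K^{-2\alpha}=\varepsilon^2$ for a suitable $A=A(\alpha)$. The terms with $j>J$ add at most $2^{J/s}\sum_{i\ge1}2^{-(\gamma-1/s_0)i}=O(2^{J/s})$ to the norm in (12).

(c) Suppose first that $\alpha<1/(2s)$. The lower bound follows from $\Lambda_s(p)\ge2^{d/s}p_d$ and (13). For the upper bound, fix $\gamma\in(2\alpha,1/s)$ and take

$$p_j=\min\{1,\,A\,2^{-2\alpha d}\,2^{\gamma(d-j)}\}.$$

Then $V_\delta(p)\le 4^\alpha A^{-1}\sum_j2^{-(\gamma-2\alpha)(d-j)}=O(1/A)$, and $\Lambda_s(p)\le\sum_j2^{j/s}p_j=O(2^{(1/s-2\alpha)d})$.

Now let $\alpha=1/(2s)$. The profile $p_j=\min\{1,Ad\,2^{-j/s}\}$ has $V_\delta(p)\le2/A$ and $\Lambda_s(p)\le Ad(d+1)^{1-1/s}$.

Conversely, $a_j^2\ge(2^{1/s}-1)2^{-j/s}$, and feasibility means $\sum_ja_j^2/p_j\le1+\varepsilon^2$. So the $d$ numbers $2^{j/s}p_j$, $1\le j\le d$, have harmonic mean $\Omega(d)$. By the power mean inequality, their $s'$-norm is $\Omega(d^{2-1/s})$.

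(d) We have $a_j^2=\Theta(j^{-2\beta-1})$ for $j<d$, and $a_d^2=d^{-2\beta}$. If $\beta>1/2$, take $p_j=\min\{1,Aj^{-\beta-1/2}\}$ for $j\ge1$. Then $V_\delta(p)=O(1/A)$ and $\Lambda_d(p)\le2\sum_jp_j=O(1)$.

Conversely, Hölder's inequality gives $\sum_{j\ge1}p_j\le\Lambda_s(p)$. By Cauchy–Schwarz, every feasible $p$ then satisfies $(\sum_ja_j)^2\le(1+\varepsilon^2)\Lambda_s(p)$. The left side is unbounded if $\beta\le1/2$. ∎

Combining part (b) for $\alpha=1/2$ with Theorems 1, 2(a) and 3 gives the result announced in the abstract.

**Corollary 7.** *Under the assumptions of Theorem 2(a), for every $0<\varepsilon\le1/2$, ThinCV returns an estimate that is unbiased for $R_{\rm CV}$ given the instance and satisfies*

$$\mathbb E(\tilde R-R_{\rm CV})^2\le\varepsilon^2/n .$$

*It can do so with two stored models and $O(n/\varepsilon)$ updates, or with $O(\log(1/\varepsilon))$ stored models and $O(n\log(1/\varepsilon))$ updates. The constants depend only on $C$.*

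Linear time is also possible without any hold-out stability, at a small price in accuracy. Losses in $[0,1]$ always allow $\delta_j^2=2$ for $j<d$. Taking $s=d$ and $p_j=1/d$ for $j\ge1$ gives $\Lambda_s(p)\le3$, and root-mean-square error at most $g+\sqrt{2\lceil\log_2k\rceil/k}$ for every $g$-incrementally stable learner.

## 5 Conclusion

We determined the black-box cost of cross-validating an incremental learner up to a universal constant: it is $n\Lambda^*$, with $\Lambda^*$ given by (5). For exact computation, TreeCV is optimal in time, and its logarithmic memory is needed to achieve that time. If an error of a fixed fraction of $\delta_0/\sqrt k$ is acceptable, a learner with stability exponent $\alpha$ can be cross-validated in linear time with $s$ stored models exactly when $\alpha>1/(2s)$.

The lower bound is a worst-case statement over all $\delta$-stable instances and uses Gaussian losses, so narrower classes may admit faster methods. The optimal profile also depends on $\delta$, and we have not addressed how to choose it from the data.

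## References

- A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*, 1999.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.
- W. G. Cochran. *Sampling Techniques*, 3rd edition. Wiley, 1977.
- L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25, 1979.
- A. P. Ershov. On programming of arithmetic operations. *Communications of the ACM*, 1, 1958.
- P. Flajolet, J.-C. Raoult, and J. Vuillemin. The number of registers required for evaluating arithmetic expressions. *Theoretical Computer Science*, 9, 1979.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.
- R. Giordano, W. Stephenson, R. Liu, M. I. Jordan, and T. Broderick. A Swiss army infinitesimal jackknife. *AISTATS*, 2019.
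- G. H. Golub, M. Heath, and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 21, 1979.
- A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1, 1992.
- S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.
- M. Izbicki. Algebraic classifiers: A generic approach to fast cross-validation, online training, and parallel training. *ICML*, 2013.
- P. Joulani, A. György, and C. Szepesvári. Fast cross-validation for incremental learning. *IJCAI*, 2015. arXiv:1507.00066.
- R. Kumar, D. Lokshtanov, S. Vassilvitskii, and A. Vattani. Near-optimal bounds for cross-validation via loss stability. *ICML*, 2013.
- Y. Luo, Z. Ren, and R. F. Barber. Iterative approximate cross-validation. *ICML*, 2023. arXiv:2303.02732.
- M. Magnusson, M. R. Andersen, J. Jonasson, and A. Vehtari. Leave-one-out cross-validation for Bayesian model comparison in large data. *AISTATS*, 2020. arXiv:2001.00980.
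- B. Peherstorfer, K. Willcox, and M. Gunzburger. Optimal model management for multifidelity Monte Carlo estimation. *SIAM Journal on Scientific Computing*, 38, 2016.
- C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.
- A. Schuler and O. J. Hines. Faster nested cross-validation. arXiv:2612.41602, 2026.
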